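\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\bk}{\bar\kappa}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{On prediction-powered quantile regression beyond the root-$n$ rate:\\ asymptotic normality and minimax optimality}
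\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a possibly misspecified linear quantile regression with $n$ labeled observations and $N$ observations that carry only a surrogate for the outcome. Takeishi, Ding and He (2026) proved that a convolution-smoothed score-debiasing estimator is root-$n$ asymptotically normal for a fixed surrogate. We extend their theorem to arbitrary surrogates, which may change with $n$, and to rates that may be much faster than root-$n$. Their multiplier bootstrap is shown to be conservative in general, and consistent once its weights are normalized. We then determine, up to constants, the minimax rate as a function of $n$, $N$ and the $L_q$ prediction error, for every $q\in[2,\infty]$. The rate has three regimes. The smoothed estimator attains it in all three, whereas the unsmoothed estimator can be polynomially slower. A data-driven bandwidth attains the same rate without knowledge of the prediction error. For bounded covariates, confidence sets that are valid for all surrogates can adapt to this rate down to diameter $1/n$, and no further.
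\end{abstract}

\section{Introduction}\label{sec:intro}

Quantile regression \citep{KB78} describes how covariates act on different parts of an outcome distribution, and its coefficients remain interpretable when the linear model is wrong \citep{ACF06}. In many studies the outcome is measured on only $n$ units, while a prediction of it is available on these and on $N$ further units. Augmented estimating equations for such data go back at least to \citet{RRZ94}, and are now widely used under the name of prediction-powered inference \citep{ABFJZ23}.

For quantile regression, the augmented equation is discontinuous and hard to solve. \citet{TDH26}, hereafter TDH, smooth it by the convolution method of \citet{FGH21} and \citet{HPTZ23}, and call a root the score-debiasing convolution smoothed estimator (SD-CSE). Their Proposition~3.2 shows that the SD-CSE is root-$n$ asymptotically normal if the bandwidth satisfies $n^{-1/2}\ll h\ll n^{-1/4}$ and the surrogate has a fixed law with no mass on the regression hyperplane. \citet{YSW26} obtain root-$n$ limits for several surrogates and weighting schemes in a correctly specified model, over the same range of bandwidths.

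In these results the limit does not involve the kernel, so smoothing appears to help only with computation. This agrees with ordinary quantile regression, where its statistical benefit is of second order \citep{KS17,FGH21}. However, the results are uninformative in the case that most favors prediction-powered inference. If the predictions become accurate and $N\gg n$, the root-$n$ covariance tends to zero, and an $o_p(n^{-1/2})$ remainder may exceed the leading term. Neither the distribution of the estimator nor the best possible rate can be read off.

This paper answers both questions. Our first main result (Propositions~\ref{prop:expansion} and~\ref{prop:clt}) is a linear expansion of the SD-CSE with small \emph{relative} error, under no assumption on the surrogate. It gives asymptotic normality and bootstrap validity at the estimator's own scale, and it recovers the theorem of TDH for all the usual kernels. The lower restriction on the bandwidth relaxes from $h\gg n^{-1/2}$ to $h\gg n^{-1}$ as the predictions improve, and we show that its dependence on their accuracy is sharp.

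Our second main result (Propositions~\ref{prop:upper} and~\ref{prop:lower}) is that the SD-CSE is minimax rate optimal at every level of accuracy. For example, if the outcome has a Lipschitz conditional density, as in TDH, and the prediction error is at most $\sigma\le1$, the minimax rate is
\begin{equation}\label{eq:introrate}
N^{-1/2}+\min\bigl\{(\sigma/n)^{1/2},\ (\sigma^2/n)^{2/5},\ \sigma\bigr\}.
\end{equation}
With $\sigma=n^{-3/4}$ and $N\ge n^2$, the smoothed estimator has error of order $n^{-1}$, while the unsmoothed one can have error of order $n^{-7/8}$. Smoothing therefore changes the rate of convergence. We also show that the rate can be attained without knowing $\sigma$, and we find the exact extent to which confidence sets can do the same.

The closest precedent for this gain is in multilevel Monte Carlo. There, \citet{GNR15,GNR17} smooth an indicator to reduce the variance of the difference between two coupled approximations, and derive upper bounds on the cost of estimating a distribution function. The bound for unsmoothed indicators, with the exponent $q/(q+1)$ used below, is due to \citet{Avi09}. Our upper bound rests on the same variance reduction. What we add is the control of all roots of a nonmonotone estimating equation, the distribution theory, lower bounds over all estimators, and adaptation. Minimax rates for a different prediction-powered problem, inference at a given covariate value, are studied by \citet{SZZD26}.

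Section~\ref{sec:method} describes the model and the procedures. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:conclusion} notes their limitations. Proofs and supporting lemmas are collected in the appendix.

\section{Model and estimators}\label{sec:method}

Fix $\tau\in(0,1)$ and the dimension $p$. Let $P$ be the joint law of an outcome $Y\in\R$, a surrogate $\hat Y\in\R$ and covariates $X\in\R^p$. With $\rho_\tau(u):=u\{\tau-\I(u<0)\}$, the target is
\[
\beta_0:=\argmin_{\beta\in\R^p}\E[\rho_\tau(Y-X^\top\beta)-\rho_\tau(Y)].
\]
The conditional quantile of $Y$ need not be linear in $X$. We observe a random sample $\{(Y_i,\hat Y_i,X_i)\}_{i=1}^n$ from $P$ and an independent random sample $\{(\hat Y_i,X_i)\}_{i=n+1}^{n+N}$ from its marginal. The law $P$ is allowed to change with $n$.

\subsection{Score-debiasing convolution smoothed estimator (SD-CSE)}

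For a kernel $K$ and a bandwidth $h>0$, let $\cK(u):=\int_{-\infty}^uK(v)\,dv$, $\cK_h(u):=\cK(u/h)$ and $\psi_h(\beta;y,x):=\{\cK_h(x^\top\beta-y)-\tau\}x$. Given a possibly random matrix $\hat W$, TDH consider the score
\begin{equation}\label{eq:score}
\hat\Psi_{h,\hat W}(\beta):=\frac1n\sum_{i=1}^n\psi_h(\beta;Y_i,X_i)-\hat W\biggl\{\frac1n\sum_{i=1}^n\psi_h(\beta;\hat Y_i,X_i)-\frac1N\sum_{i=n+1}^{n+N}\psi_h(\beta;\hat Y_i,X_i)\biggr\}.
\end{equation}
The SD-CSE $\hat\beta_{h,\hat W}$ is any measurable choice of a root, set to zero if there is none. The unsmoothed score corresponds to $h=0$, with $\cK_0(u):=\I(u>0)$.

For the bootstrap, draw $w_1,\dots,w_{n+N}$, independently of each other and of the data, from a fixed law on $[0,\infty)$ with mean and variance one. TDH multiply the $i$th summands in \eqref{eq:score} by $w_i$; we call this the \emph{unnormalized} bootstrap. The \emph{normalized} bootstrap also replaces the divisors $n$ and $N$ by $\sum_{i\le n}w_i$ and $\sum_{i>n}w_i$ (with $0/0:=0$), as is usual for exchangeable weights \citep{PW93}. We write $\hat\beta^*$ for a root of the normalized bootstrap score.

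\subsection{Data-driven bandwidth}\label{sec:adaptive}

Under the assumptions below, the smoothing bias is of order $h^s$ for a given $s>1$, while the stochastic error depends on the unknown quality of $\hat Y$. We therefore shrink the bandwidth until the estimate moves by more than the bias can explain. Fix a constant $B\ge1$, and for $j=0,\dots,J:=\lceil\log_2N\rceil$ let
\[
t_j:=2^{-j},\qquad h_j:=(t_j/B)^{1/s},\qquad\hat\beta_j:=\hat\beta_{h_j,I}.
\]
Let $\hat\jmath$ be the first $j<J$ with $\|\hat\beta_{j+1}-\hat\beta_j\|>2t_j$, or $J$ if there is none, and define $\hat\beta_{\rm ad}:=\hat\beta_{\hat\jmath}$. This is the balancing principle of \citet{Lep90} and \citet{Mat06}, with the usual roles of bias and noise exchanged.

\subsection{Confidence ball}\label{sec:ball}

Let $n\ge3$ and $N\ge2$, and put
\[
D_h(\beta):=\psi_h(\beta;Y,X)-\psi_h(\beta;\hat Y,X).
\]
Split the labeled sample into three parts of size $\lfloor n/3\rfloor$ and the unlabeled sample into two parts of size $\lfloor N/2\rfloor$. First, compute the estimator of Section~\ref{sec:adaptive} from the first part of each sample, and call it $\tilde\beta$. Second, let $\hat h$ be the smallest $h\in\{(2^j/n)^{1/s}:j=0,1,\dots\}$ for which the average of $\|D_h(\tilde\beta)\|^2$ over the second labeled part is at most $nh^{2s}$. Third, compute \eqref{eq:score} from the remaining parts and, for a constant $L$, set
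\[
\hat r:=L\bigl\{\|\hat\Psi_{\hat h,I}(\tilde\beta)\|+\hat h^s+N^{-1/2}\bigr\}.
\]
The confidence set $\hat{\mathcal C}$ is the closed ball with center $\tilde\beta$ and radius $\hat r$ if $\hat r<1$, and is $\R^p$ otherwise.

\section{Asymptotic properties}\label{sec:theory}

We fix a smoothness level $s>1$ and a constant $C_0\ge1$, and assume throughout that $n\le C_0N$. Put $\ell:=\lceil s\rceil-1$, $s':=\min(s-1,1)$ and $\gamma:=(s-1)/(2s)$. Unless stated otherwise, constants depend only on $(p,\tau,s,K,C_0)$, and limits are taken as $n\to\infty$.

\subsection{Arbitrary surrogates: asymptotic theory}

The quality of the surrogate enters this subsection only through the weighted Ky Fan distance
\[
\kappa:=\inf\bigl\{t>0:\E[(1+\|X\|^4)\,\I(|\hat Y-Y|>t)]\le t\bigr\}.
\]

\begin{assumption}\label{as:density}
Almost surely, the conditional distribution function $F_{Y|X}$ has derivatives of orders $1,\dots,\ell$ bounded by $C_0$, and $|F^{(\ell)}_{Y|X}(u)-F^{(\ell)}_{Y|X}(v)|\le C_0|u-v|^{s-\ell}$ for all $u,v\in\R$. Its first derivative is denoted by $f_{Y|X}$.
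\end{assumption}

\begin{assumption}\label{as:moment}
$\E\|X\|^4\le C_0$, the minimizer $\beta_0$ exists, and $H:=\E[f_{Y|X}(X^\top\beta_0)XX^\top]\succeq C_0^{-1}I$.
\end{assumption}

\begin{assumption}\label{as:kernel}
$(a)$ $K(u)=\int_0^\infty(2a)^{-1}\I(|u|<a)\,\nu(da)$ for a signed measure $\nu$ on $(0,\infty)$ of total mass one with $\int(1+a^{-3/2})\,|\nu|(da)<\infty$. $(b)$ $\int|u|^s|K(u)|\,du<\infty$, and $\int u^jK(u)\,du=0$ for $j=1,\dots,\ell$.
\end{assumption}

\begin{assumption}\label{as:h}
The bandwidth $h=h_n>0$ satisfies $h\to0$ and $nh^2/(h+\kappa)\to\infty$.
\end{assumption}

Let $\cP$ be the set of laws satisfying Assumptions~\ref{as:density} and~\ref{as:moment}. It places no restriction on $\hat Y$, which may be discrete or a function of $X$. Every law covered by TDH belongs to $\cP$ with $s=2$ and some $C_0$. Because $\kappa\le1+C_0$ for every surrogate, Assumption~\ref{as:h} follows from their conditions $h\to0$ and $n^{1/2}h\to\infty$. If $\kappa=O(h)$, it asks only that $h\to0$ and $nh\to\infty$.

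Assumption~\ref{as:kernel}$(a)$ is a signed version of Khinchine's representation of unimodal laws as mixtures of uniform laws. For $s=2$ it is the only one of the four assumptions that does not follow from those of TDH. It holds for the uniform kernel. It also holds, with $\nu(da)=-2aK'(a)\,da$, for every symmetric Lipschitz kernel with $\int|uK'(u)|\,du<\infty$. This includes the Gaussian, logistic, Epanechnikov and triangular kernels, and the usual higher-order kernels.

Our first result bounds the linearization error by a vanishing multiple of the linear term, however small that term is.

\begin{proposition}\label{prop:expansion}
Suppose that Assumptions~\ref{as:density}--\ref{as:h} hold and $\hat W=O_p(1)$. With probability tending to one, $\hat\Psi_{h,\hat W}$ has a root and
\[
\bigl\|\hat\beta_{h,\hat W}-\beta_0+H^{-1}\hat\Psi_{h,\hat W}(\beta_0)\bigr\|\le O_p(\eta_n)\,\bigl\|\hat\Psi_{h,\hat W}(\beta_0)\bigr\|,
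\]
where $\eta_n:=\{(h+\kappa)/(nh^2)\}^{1/2}+(h+n^{-1/2})^{s'}\to0$.
\end{proposition}

To describe the limit law, let $W_n$ be a bounded sequence of nonrandom matrices. Let $\xi$ and $\zeta$ be the centered versions of $\psi_h(\beta_0;Y,X)-W_n\psi_h(\beta_0;\hat Y,X)$ and $W_n\psi_h(\beta_0;\hat Y,X)$, and set $V_n:=\Var(\xi)/n+\Var(\zeta)/N$.

\begin{proposition}\label{prop:clt}
Suppose that Assumptions~\ref{as:density}--\ref{as:h} hold. Let $v_n>0$ be any sequence such that $v_n^{-2}H^{-1}V_nH^{-1}\to\Omega$ for some matrix $\Omega$, $h^s=o(v_n)$, $\hat W-W_n=o_p(n^{1/2}v_n)$, and
\begin{equation}\label{eq:lyap}
n^{-3}\E\|\xi\|^4+N^{-3}\E\|\zeta\|^4=o(v_n^4).
\end{equation}
Then
\[
v_n^{-1}(\hat\beta_{h,\hat W}-\beta_0)\to_dN(0,\Omega).
\]
Moreover, the conditional law of $v_n^{-1}(\hat\beta^*-\hat\beta_{h,\hat W})$ given the data converges weakly in probability to $N(0,\Omega)$.
\end{proposition}

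Consequently, normalized bootstrap percentile intervals for $a^\top\beta_0$ have asymptotically exact coverage whenever $a^\top\Omega a>0$, and computing them does not require $v_n$. The Lyapunov condition \eqref{eq:lyap} holds automatically if $n^{3/4}v_n\to\infty$, or if $\|X\|\le C_0$ and $nv_n\to\infty$. We record two special cases.

\begin{corollary}\label{cor:cases}
Suppose that Assumptions~\ref{as:density}--\ref{as:kernel} hold.

$(a)$ Let $P$ be fixed, $n/N\to\lambda$, $\hat W\to_pW_0$, $n^{1/2}h\to\infty$ and $n^{1/2}h^s\to0$. Define
\[
\chi:=\{\I(Y<X^\top\beta_0)-\tau\}X,\qquad\hat\chi:=\{\I(\hat Y<X^\top\beta_0)+\tfrac12\I(\hat Y=X^\top\beta_0)-\tau\}X,
\]
and $\Lambda:=\Var(\chi-W_0\hat\chi)+\lambda\Var(W_0\hat\chi)$. The conclusions of Proposition~\ref{prop:clt} hold with $v_n=n^{-1/2}$ and $\Omega=H^{-1}\Lambda H^{-1}$. The unnormalized bootstrap instead has a centered normal limit with covariance
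\[
H^{-1}\bigl\{\Lambda+(1+\lambda)W_0\mu\mu^\top W_0^\top\bigr\}H^{-1},\qquad\mu:=\E\hat\chi.
\]

$(b)$ Let $\hat Y=Y+\sigma_nU$ with $\sigma_n>0$, where $(Y,X,U)$ has a fixed law and $U$ is bounded and conditionally independent of $Y$ given $X$. Let $\hat W=I$, and suppose that
\[
\max(\sigma_n,n^{-1})\ll h\ll(\sigma_n^2/n)^{1/(2s+1)},\qquad N\gg nh/\sigma_n^2.
\]
The conclusions of Proposition~\ref{prop:clt} hold with $v_n=\sigma_n(nh)^{-1/2}$ and
\[
\Omega=\Bigl(\int K^2\Bigr)H^{-1}\E[f_{Y|X}(X^\top\beta_0)U^2XX^\top]H^{-1}.
\]
\end{corollary}

For $s=2$, the limit law in part $(a)$ is Proposition~3.2 of TDH, without their assumption that $\hat Y\ne X^\top\beta_0$ almost surely. The surrogate score need not have mean zero at $\beta_0$, and part $(a)$ shows that their bootstrap overstates the covariance whenever $W_0\mu\ne0$. Part $(b)$ lies outside the root-$n$ theory. Its range of bandwidths is nonempty when $n^{-s}\ll\sigma_n\ll n^{-1/(2s-1)}$, and both the bandwidth and the kernel enter the first-order variance.

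The next result shows that the dependence on $\kappa$ in Assumption~\ref{as:h} cannot be weakened anywhere in the range $n^{-1}\ll\kappa\ll1$.

\begin{proposition}\label{prop:sharp}
Suppose that Assumption~\ref{as:kernel} holds. Let $p=1$ and $X=1$, let $Y$ be normal with unit variance and $\tau$-quantile $\beta_0=0$, and let $\hat Y=Y\,\I(|Y|>k_n)$, where $k_n\to0$, $nk_n\to\infty$ and $Nk_n/n\to\infty$. Put $v_n:=(k_n/n)^{1/2}$. If $0\le h=O(v_n)$, then for some $c>0$ each of the following events has probability bounded away from zero for large $n$:

$(a)$ $\hat\Psi_{h,1}\ge cv_n$ throughout $[-v_n,v_n]$;

$(b)$ $\hat\Psi_{h,1}$ changes sign both in $(-\infty,-v_n]$ and in $[v_n,\infty)$.

\noindent In addition, $\hat\Psi_{h,1}(0)=O_p(v_n)$.
\end{proposition}

In this example $\kappa\asymp k_n$, so for $h\to0$, Assumption~\ref{as:h} is equivalent to $h/v_n\to\infty$. If $h=O(v_n)$, part $(b)$ shows that the smallest and largest roots cannot both obey an expansion with vanishing relative error.

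\subsection{Accurate surrogates: minimax theory}

For $q\in[2,\infty)$ and $\sigma\in[0,1)$, define
\[
\cP_q(\sigma):=\bigl\{P\in\cP:\E[(1+\|X\|^4)|\hat Y-Y|^q]\le\sigma^q\bigr\},
\]
and let $\cP_\infty(\sigma)$ consist of the laws in $\cP$ with $|\hat Y-Y|\le\sigma$ almost surely. For bounded covariates the weight affects only constants, so $q=2$ amounts to a bound on the mean squared prediction error. We set $\cP_q(1):=\cP$ to include unrestricted surrogates. With $1/\infty:=0$, put $\bk:=\sigma^{1/(1+1/q)}$ and
\[
R_1:=(\bk/n)^{1/2},\qquad R_2:=(\sigma/\sqrt n)^{s/(s+1/2+1/q)},\qquad R_3:=\sigma^{s/(s+1/q)}.
\]
Comparing exponents gives
\begin{equation}\label{eq:regimes}
R_*:=\min(R_1,R_2,R_3)=\begin{cases}
R_1,&\sigma\ge n^{-(1+1/q)/(2s-1)},\\
R_2,&n^{-(s+1/q)}\le\sigma\le n^{-(1+1/q)/(2s-1)},\\
R_3,&\sigma\le n^{-(s+1/q)}.
\end{cases}
\end{equation}
The next two propositions identify the minimax rate over $\cP_q(\sigma)$ as
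\[
R:=N^{-1/2}+R_*.
\]
Both are finite-sample statements, and their constants do not depend on $n$, $N$, $q$ or $\sigma$.

\begin{proposition}\label{prop:upper}
Suppose that Assumption~\ref{as:kernel} holds. There are constants $A_0\ge1$ and $C$ such that, whenever $t\le1$ and $R\le h^s\le t/A_0$,
\[
\sup_{P\in\cP_q(\sigma)}\PP\bigl(\|\hat\beta_{h,I}-\beta_0\|>t\bigr)\le C(R/t)^\gamma.
\]
In particular, $h=R^{1/s}$ gives $\hat\beta_{h,I}-\beta_0=O_p(R)$ uniformly over $\cP_q(\sigma)$.
\end{proposition}

\begin{proposition}\label{prop:lower}
There is $C_*=C_*(p,\tau,s)$ such that, if $C_0\ge C_*$, then for some $c>0$
\[
\inf_{\check\beta}\sup_{P\in\cP_q(\sigma)}\PP\bigl(\|\check\beta-\beta_0\|\ge cR\bigr)\ge3/8,
\]
where the infimum is over all estimators based on the two samples.
\end{proposition}

The laws used for the lower bound have bounded covariates, a correctly specified model and a normally distributed surrogate. Thus the rate is not an artifact of misspecification or of a rough surrogate distribution.

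For $s=2$ and $q=\infty$ the rate is \eqref{eq:introrate}, and the middle regime is $\sigma^{-1/2}\le n\le\sigma^{-3}$. For $s=q=2$ the rate is
\[
N^{-1/2}+\min\bigl\{\sigma^{1/3}n^{-1/2},\ (\sigma^2/n)^{1/3},\ \sigma^{4/5}\bigr\}.
\]
The law in Proposition~\ref{prop:sharp} with $k_n=\bk$ satisfies the accuracy constraint of $\cP_q(\sigma)$. By part $(a)$ of that proposition, the unsmoothed estimating equation cannot achieve an error of smaller order than $R_1$ there. It is therefore suboptimal throughout the range $n^{-1}\ll\bk\ll n^{-1/(2s-1)}$, $N^{-1/2}\ll R_1$.

\subsection{Unknown accuracy: adaptation}

The bandwidth $R^{1/s}$ depends on $(q,\sigma)$. The rule of Section~\ref{sec:adaptive} does not, and it loses only a constant factor.

\begin{proposition}\label{prop:adaptive}
Suppose that Assumption~\ref{as:kernel} holds and $B\ge A_0$. There is a constant $C$, not depending on $B$, such that for all $q\in[2,\infty]$, $\sigma\in[0,1]$ and $10BR\le t\le1$,
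\[
\sup_{P\in\cP_q(\sigma)}\PP\bigl(\|\hat\beta_{\rm ad}-\beta_0\|>t\bigr)\le C(R/t)^\gamma.
\]
\end{proposition}

The constant $A_0$ does not depend on the surrogate. If no bound on it is available, any sequence $B=B_n\to\infty$ with $B_nR\to0$ gives the rate $B_nR$.

For confidence sets there is a limit to adaptation, because $n$ labels cannot exclude large prediction errors that occur with probability of order $1/n$. This is the only obstruction. Let $\cP^b$ be the set of laws in $\cP$ with $\|X\|\le C_0$ almost surely. Call a random set \emph{honest} if it contains $\beta_0$ with probability at least $1-\alpha$ under every law in $\cP^b$.

\begin{proposition}\label{prop:ci}
Suppose that Assumption~\ref{as:kernel} holds, and fix $\alpha\in(0,1/4]$ and $B\ge A_0$.

$(a)$ There is a constant $L$, depending also on $\alpha$, for which $\hat{\mathcal C}$ is honest for all $n\ge3$ and $N\ge2$. Moreover, $\diam\hat{\mathcal C}=O_p(R+n^{-1})$ uniformly over $q$, $\sigma$ and $P\in\cP^b\cap\cP_q(\sigma)$.

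$(b)$ If $C_0\ge C_*$, there is $c>0$ such that every honest set $\mathcal C$ satisfies, for all $q$ and $\sigma$,
\[
\sup_{P\in\cP^b\cap\cP_q(\sigma)}\PP\bigl\{\diam\mathcal C\ge c(R+n^{-1})\bigr\}\ge1/4.
\]
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

We have shown that the normal approximation for the SD-CSE extends to arbitrary surrogates and to rates faster than root-$n$. With a suitable bandwidth, which can be chosen from the data, the estimator is minimax rate optimal at every level of prediction accuracy. The unsmoothed estimator does not have this property.

Some questions remain open. We keep $p$ fixed, treat the smoothness $s$ as known, and determine the minimax rate but not its constant. The confidence ball settles which diameters are attainable, but its constant $L$ is conservative, and we report no numerical study. Finally, our results do not cover the predict-then-debias and ensemble estimators of TDH.

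\appendix
\section*{Appendix}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ as in Section~\ref{sec:theory}, and $a\wedge b:=\min(a,b)$. Let
\[
e:=Y-X^\top\beta_0,\quad\Delta:=\hat Y-Y,\quad M(\beta):=\E[X\{F_{Y|X}(X^\top\beta)-\tau\}],\quad M_h(\beta):=\E\psi_h(\beta;Y,X).
\]
The symbols $\PP_n$ and $\PP_N$ denote averages over the labeled and unlabeled samples, and $Pg:=\E g$. For a class $\cG$ of vector-valued functions of $(Y,\hat Y,X)$, set
\[
\langle\cG\rangle_n:=\E\sup_{g\in\cG}\|\PP_n(wg)-Pg\|+n^{-1/2}\sup_{g\in\cG}(P\|g\|^2)^{1/2}.
\]
Here $w$ is either identically one or a bootstrap multiplier, and every bound on $\langle\cG\rangle_n$ holds in both cases. Finally, let
\[
S_2(h):=\sigma n^{-1/2}h^{-1/2-1/q},\qquad S_3(h):=\sigma h^{-1/q}.
\]
These functions are nonincreasing, and for $\sigma>0$ the equation $S_j(h)=h^s$ is solved by $h=R_j^{1/s}$. Hence, for $j=2,3$,
\begin{equation}\label{eq:balance}
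h^s\ge R_j\ \Rightarrow\ S_j(h)\le R_j,\qquad h^s\le R_j\ \Rightarrow\ S_j(h)\ge R_j.
\end{equation}

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
We treat the original score and both bootstrap scores together, with probability referring jointly to the data and the multipliers. Let $\QQ_ng$ denote $\PP_ng$, $\PP_n(wg)$ or $\PP_n(wg)/\PP_nw$. Define $\QQ_N$ in the same way, and let $\Psi$ be the corresponding score. Then
\begin{equation}\label{eq:decomp}
\Psi(\beta)-M_h(\beta)=(\QQ_n-P)\psi_h(\beta;Y,X)-\hat W\{(\QQ_n-P)-(\QQ_N-P)\}\psi_h(\beta;\hat Y,X).
\end{equation}
In the normalized case, $(\QQ_n-P)g=\{\PP_n(wg)-Pg-(\PP_nw-1)Pg\}/\PP_nw$, and $\PP_nw=1+O_p(n^{-1/2})$. So in all three cases $\sup_{g\in\cG}\|(\QQ_n-P)g\|=O_p(\langle\cG\rangle_n)$. The same holds for the unlabeled sample, for which $N^{-1}\lesssim n^{-1}$.

\underline{$(i)$ existence and consistency.}
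By \eqref{eq:decomp} and Lemmas~\ref{lem:pop}$(a)$ and~\ref{lem:classes}$(a)$,
\[
T:=\sup_\beta\|\Psi(\beta)-M(\beta)\|=O_p(n^{-1/2}+h^s).
\]
When $T<c_1$, Lemma~\ref{lem:pop}$(c)$ applies with every $t\in(T/c_1,1]$. Thus a root exists, and every root $\beta_0+\hat\delta$ satisfies $\|\hat\delta\|\le T/c_1$.

\underline{$(ii)$ linearization.}
By \eqref{eq:decomp} and Lemma~\ref{lem:classes}$(b)$,
\[
\sup_{\delta\ne0}\frac{\|(\Psi-M_h)(\beta_0+\delta)-(\Psi-M_h)(\beta_0)\|}{\|\delta\|}=O_p\Bigl(\Bigl\{\frac{h+\kappa}{nh^2}\Bigr\}^{1/2}\Bigr).
\]
By Lemma~\ref{lem:pop}$(a)$ and step $(i)$,
\[
\|M_h(\beta_0+\hat\delta)-M_h(\beta_0)-H\hat\delta\|\le O_p\{(h+n^{-1/2})^{s'}\}\|\hat\delta\|.
\]
Since $\Psi(\beta_0+\hat\delta)=0$ and $\|H^{-1}\|\le C_0$, we obtain $\|\hat\delta+H^{-1}\Psi(\beta_0)\|\le O_p(\eta_n)\|\hat\delta\|$. As $\eta_n\to0$, it follows that $\|\hat\delta\|\le2C_0\|\Psi(\beta_0)\|$ with probability tending to one. Substituting this bound gives the claim.
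\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Put $z_i:=-H^{-1}\xi_i/(nv_n)$ for $i\le n$ and $z_i:=-H^{-1}\zeta_i/(Nv_n)$ for $i>n$. These vectors are independent and centered, and by assumption
\begin{equation}\label{eq:z}
\sum_i\E z_iz_i^\top\to\Omega,\qquad\sum_i\E\|z_i\|^4\to0.
\end{equation}

\underline{$(i)$ the estimator.}
Evaluate \eqref{eq:decomp} at $\beta_0$. The term multiplying $\hat W$ is $O_p(n^{-1/2})$, so replacing $\hat W$ by $W_n$ costs $o_p(v_n)$. Also $M_h(\beta_0)=O(h^s)=o(v_n)$. Therefore
\[
-v_n^{-1}H^{-1}\hat\Psi_{h,\hat W}(\beta_0)=\sum_iz_i+o_p(1)=O_p(1).
\]
Proposition~\ref{prop:expansion} gives $v_n^{-1}(\hat\beta_{h,\hat W}-\beta_0)=\sum_iz_i+o_p(1)$, and Lyapunov's theorem applies by \eqref{eq:z}.

\underline{$(ii)$ the bootstrap.}
For normalized weights, $(\QQ_n-P)g=\PP_n\{w(g-Pg)\}/\PP_nw$. The sums $\sum_{i\le n}w_iz_i$ and $\sum_{i>n}w_iz_i$ are $O_p(1)$, and the averages of the weights tend to one. Since the expansion was proved for the bootstrap score too, step $(i)$ yields $v_n^{-1}(\hat\beta^*-\beta_0)=\sum_iw_iz_i+o_p(1)$. Subtracting,
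\begin{equation}\label{eq:boot}
v_n^{-1}(\hat\beta^*-\hat\beta_{h,\hat W})=\sum_i(w_i-1)z_i+o_p(1).
\end{equation}
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability. By \eqref{eq:z}, the conditional covariance $\sum_iz_iz_i^\top$ tends to $\Omega$ and $m_n:=\max_i\|z_i\|$ tends to zero, both in probability. For $\epsilon>0$, the conditional Lindeberg sum is at most
\[
\sum_i\|z_i\|^2\ \E\bigl[(w_1-1)^2\,\I(|w_1-1|m_n>\epsilon)\mid m_n\bigr]\to_p0.
\]
The Lindeberg--Feller theorem, applied along subsequences on which these limits hold almost surely, gives the conditional limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
$(a)$ Take $W_n=W_0$ and $v_n=n^{-1/2}$, so that Assumption~\ref{as:h} and \eqref{eq:lyap} hold. The function $\cK$ is bounded, has limits $0$ and $1$ at $-\infty$ and $\infty$, and satisfies $\cK(0)=1/2$. By dominated convergence, $\psi_h(\beta_0;Y,X)\to\chi$ and $\psi_h(\beta_0;\hat Y,X)\to\hat\chi$ in $L_2$. Thus $nV_n\to\Lambda$, and Proposition~\ref{prop:clt} applies.

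At $\beta_0$, the unnormalized bootstrap score minus the original score equals
\[
\PP_n\bigl[(w-1)\{\psi_h(\beta_0;Y,X)-W_0\psi_h(\beta_0;\hat Y,X)\}\bigr]+\PP_N\bigl[(w-1)W_0\psi_h(\beta_0;\hat Y,X)\bigr]+o_p(n^{-1/2}).
\]
Hence \eqref{eq:boot} holds for its root with the $z_i$ formed from the \emph{uncentered} scores. The argument after \eqref{eq:boot} does not use centering. The limiting covariance therefore has middle factor
\[
\E(\chi-W_0\hat\chi)(\chi-W_0\hat\chi)^\top+\lambda\,\E(W_0\hat\chi)(W_0\hat\chi)^\top,
\]
which equals $\Lambda+(1+\lambda)W_0\mu\mu^\top W_0^\top$ because $\E\chi=0$.

$(b)$ The conditions imply $nh^{2s-1}\to0$, so $h\to0$. They also give $\kappa=O(\sigma_n)=o(h)$, $h^s=o(v_n)$ and $Nv_n^2\to\infty$. In particular, Assumption~\ref{as:h} holds. Put $\eta:=\sigma_nU/h$ and $K^\eta(x):=\int_0^1K(x-t\eta)\,dt$. Then
\[
D_h(\beta_0)=X\eta K^\eta(-e/h),
\]
and, given $(X,U)$, the variable $-e/h$ has density $x\mapsto hf_{Y|X}(X^\top\beta_0-hx)$. The kernel is bounded and integrable. For $j\ge1$ we have $\int|K^\eta|^j\le\int|K|^j$, and $K^\eta\to K$ in $L_2(\R)$ as $\eta\to0$. Consequently $\E\|D_h(\beta_0)\|^j=O\{h(\sigma_n/h)^j\}$ for $j=1,4$, and by dominated convergence
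\[
h\sigma_n^{-2}\Var\{D_h(\beta_0)\}\to\Bigl(\int K^2\Bigr)\E[f_{Y|X}(X^\top\beta_0)U^2XX^\top].
\]
With $W_n=I$, we get $\E\|\xi\|^4/(n^3v_n^4)=O\{1/(nh)\}\to0$. The terms involving $\zeta$ are negligible because $Nv_n^2\to\infty$. Proposition~\ref{prop:clt} now applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Write $k=k_n$ and $v=v_n$, so that $v=o(k)$ and $N^{-1/2}=o(v)$. Let $f$ be the density of $Y$ at zero. Since $nk\to\infty$, the variables
\[
Z_1:=v^{-1}(\PP_n-P)\I(-k\le Y<0),\qquad Z_2:=v^{-1}(\PP_n-P)\I(0\le Y\le k)
\]
converge jointly to independent $N(0,f)$ variables. We claim that, for fixed $T\ge1$ and uniformly in $|t|\le T$,
\begin{equation}\label{eq:local}
v^{-1}\hat\Psi_{h,1}(tv)=ft+Z_1-(Z_1+Z_2)\cK_h(tv)+o_p(1).
\end{equation}
Indeed, $M_h(tv)=ftv+o(v)$, the unlabeled empirical process is $O_p(N^{-1/2})$, and
\[
D_h(tv)=\I(|Y|\le k)\{\cK_h(tv-Y)-\cK_h(tv)\}.
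\]
It remains to bound the empirical process of $\I(|Y|\le k)\{\cK_h(tv-Y)-\I(Y<0)\}$. For the uniform kernel with bandwidth $ah$, and also for $h=0$, this class has envelope $\I\{|Y|\le k\wedge(Tv+ah)\}$. By Lemma~\ref{lem:max} and Assumption~\ref{as:kernel}$(a)$, its expected supremum is at most a constant times
\[
v\int\bigl[1\wedge\{(Tv+ah)/k\}\bigr]^{1/2}\,|\nu|(da)=o(v).
\]
This proves \eqref{eq:local}, and in particular $\hat\Psi_{h,1}(0)=O_p(v)$.

On the event $\{Z_1>3f,\ |Z_1+Z_2|\sup|\cK|<f\}$, the leading part of \eqref{eq:local} exceeds $f$ for $|t|\le1$. This event has positive limiting probability, which gives $(a)$.

For $(b)$, use $h=O(v)$ to choose $T$ such that $|\cK_h(-Tv)|=|1-\cK_h(Tv)|\le1/8$. On the event $\{Z_1,Z_2\in[4fT,8fT]\}$, the leading part of \eqref{eq:local} is at least $fT$ at $t=-T$ and at most $-fT$ at $t=T$. The score tends to $-\tau$ at $-\infty$ and to $1-\tau$ at $\infty$, so it changes sign on both sides.
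\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
With the identity weight,
\[
\hat\Psi_{h,I}(\beta)-M(\beta)=(M_h-M)(\beta)+(\PP_N-P)\psi_h(\beta;\hat Y,X)+(\PP_n-P)D_h(\beta).
\]
By Lemma~\ref{lem:pop}$(a)$, we can choose $A_0$ so that the first term has norm at most $c_1t/4$ for all $\beta$. By Lemma~\ref{lem:classes}$(a)$ and Markov's inequality, the same holds for the second term outside an event of probability $\lesssim R/t$.

For the third term, let $r_k:=2^kt$, and let $m\ge0$ be the first index with $r_m\ge1$. Cover $\{\|\delta\|\ge t\}$ by the shells $\{r_k\le\|\delta\|\le2r_k\}$ for $0\le k<m$, and by $\{\|\delta\|\ge r_m\}$ for $k=m$. On the $k$th set, $\|\delta\|\wedge1\ge r_k/2$. Let $E_k$ be the supremum of $\|(\PP_n-P)D_h(\beta_0+\delta)\|$ over that set. If $E_k\le c_1r_k/8$ for all $k$, the three norms sum to at most $\frac34c_1(\|\delta\|\wedge1)$ whenever $\|\delta\|\ge t$, and Lemma~\ref{lem:pop}$(c)$ applies. Hence
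\[
\PP(\|\hat\beta_{h,I}-\beta_0\|>t)\lesssim\frac Rt+\sum_{k=0}^m\frac{\E E_k}{r_k}.
\]
We bound $\E E_k$ by Lemma~\ref{lem:classes}$(c)$, taking $r=2r_k$ for $k<m$ and $r=\infty$ for $k=m$. In each case $r\wedge1\le2r_k$.

\underline{$(i)$ the first regime of \eqref{eq:regimes}.}
Here $\bk\ge n^{-1/(2s-1)}\ge n^{-1}$, so $R\ge R_1\ge n^{-1}$. Thus $\E E_k\lesssim(Rr_k)^{1/2}+R$, and the sum is $\lesssim(R/t)^{1/2}\le(R/t)^\gamma$.

\underline{$(ii)$ the other regimes.}
Now $\sigma<1$ and $h^s\ge R\ge R_j$ for $j=2$ or $j=3$. By \eqref{eq:balance}, $S_j(h)\le R$, so $\E E_k\lesssim R(1+r_k/h)$. We have $m+1\le\log_2(4/R)$ and $R/h\le R^{1-1/s}=R^{2\gamma}$. The sum is therefore
\[
\lesssim R/t+R^{2\gamma}\log_2(4/R)\lesssim R/t+R^\gamma\lesssim(R/t)^\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Le Cam's two-point method \citep[Chapter~2]{Tsy09}. If two laws have targets at distance $d$, and the distributions of the data are within $1/4$ in total variation, then every estimator errs by at least $d/2$ with probability at least $3/8$ under one of them. It suffices to find one such pair in $\cP_q(\sigma)$ with $d\gtrsim N^{-1/2}$ and, when $\sigma>0$, one with $d\gtrsim R_*$.

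Let $X$ consist of an intercept and $p-1$ independent uniform signs, independent of $(Y,\hat Y)$. Then $\beta_0$ has the $\tau$-quantile of $Y$ as its first coordinate and zeros elsewhere. The matrix $H$ is the identity times the density of $Y$ at that quantile. Let $F_0$ and $f_0$ be the distribution function and density of the unit-variance normal law with $\tau$-quantile zero, and put
\[
c_0:=\min\Bigl\{\inf_{|y|\le2}f_0(y),\ \frac1{8(1+p^2)}\Bigr\}.
\]

\underline{$(i)$ the term $N^{-1/2}$.}
Take $\hat Y=Y$, with density $f_0$ or $f_0(\cdot-d)$. The Kullback--Leibler divergence between the two data distributions is $(n+N)d^2/2\le(1+C_0)Nd^2/2$. By Pinsker's inequality, $d$ can be a small constant times $N^{-1/2}$.

\underline{$(ii)$ the term $R_*$: choice of scales.}
Let $\omega:=\max(R_*^{1/s},\bk)$ and $u:=\sigma\omega^{-1/q}$. Then $0<u\le\omega\le1$, and
\begin{equation}\label{eq:scales}
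R_*\le\min\{\omega^s,\ u(n\omega)^{-1/2},\ u\}.
\end{equation}
To see this, note that the last two entries are $S_2(\omega)$ and $S_3(\omega)$. If $\omega^s=R_*$, apply \eqref{eq:balance}. If $\omega=\bk$, then $S_2(\omega)=R_1$ and $S_3(\omega)=\omega\ge\omega^s\ge R_*$.

\underline{$(iii)$ the two laws.}
Consider the strip
\[
\mathcal S:=\{(y,\hat y):|y|\le2\omega,\ |\hat y|\le2\omega,\ |y-\hat y|\le u\}.
\]
Its area is at most $8\omega u$, and its section at $y$ has length $l(y)\le2u$. Let $Q_0$ be the sum of two measures. The first has density $c_0/(2u)$ on $\mathcal S$. The second lies on the diagonal $\hat y=y$ and has density $f_0(y)-c_0l(y)/(2u)\ge0$ in $y$. By symmetry, both marginals of $Q_0$ have density $f_0$.

Fix a smooth probability density $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. For a small constant $c_2$, put $\epsilon:=c_2R_*$ and
\[
\Gamma(y):=\epsilon\,\varphi(y/\omega),\qquad g(y,\hat y):=\frac{\partial}{\partial y}\Bigl\{\Gamma(y)\,\frac1u\,\varphi\Bigl(\frac{\hat y-y}u\Bigr)\Bigr\}.
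\]
The function $g$ is supported in $\mathcal S$ and satisfies
\[
\int g\,dy=0,\qquad\int g\,d\hat y=\Gamma'(y),\qquad|g|\lesssim\epsilon/u^2.
\]
By \eqref{eq:scales}, $|g|\le c_0/(2u)$ when $c_2$ is small. So $Q_1:=Q_0+g\,dy\,d\hat y$ is a probability measure with $Q_1\le2Q_0$. Under $Q_1$, the surrogate still has density $f_0$, while $Y$ has distribution function $F_0+\Gamma$.

\underline{$(iv)$ verification.}
Since $\epsilon\le\omega^s\le1$, both laws satisfy Assumption~\ref{as:density} if $C_*$ is large. For small $c_2$ we have $|\Gamma'|\le c_0/2$, so $c_0/2\le f_0+\Gamma'\le1$ on $[-1,1]$. The function $F_0+\Gamma$ is below $\tau$ at $-\omega$ and equals $\tau+\epsilon$ at zero. Its $\tau$-quantile therefore lies in $(-\omega,-\epsilon]$. This gives Assumption~\ref{as:moment} and $d\ge c_2R_*$.

Under either law, $|\Delta|\le u$, and $\Delta\ne0$ with probability at most $8c_0\omega$. Thus, for finite $q$,
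\[
\E[(1+\|X\|^4)|\Delta|^q]\le8c_0(1+p^2)\omega u^q\le\sigma^q,
\]
and $u=\sigma$ for $q=\infty$. Both laws belong to $\cP_q(\sigma)$.

Finally, the unlabeled sample has the same distribution under both laws, and by \eqref{eq:scales},
\[
n\,\chi^2(Q_1,Q_0)=\frac{2nu}{c_0}\iint g^2\lesssim\frac{n\omega\epsilon^2}{u^2}\le c_2^2.
\]
The total variation distance between the labeled samples is at most $\frac12\{e^{n\chi^2(Q_1,Q_0)}-1\}^{1/2}$, which is below $1/4$ for small $c_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Choose $k\ge0$ with $t/10<t_k\le t/5$. Then $t_k>BR\ge N^{-1/2}\ge t_J$, so $k\le J$. For every $j\le k$ we have $R\le h_j^s\le t_j/A_0$. By Proposition~\ref{prop:upper}, the inequalities $\|\hat\beta_j-\beta_0\|\le t_j$ hold for all $j\le k$, outside an event of probability at most
\[
C\sum_{j\le k}(R/t_j)^\gamma\lesssim(R/t)^\gamma.
\]
When they hold, $\|\hat\beta_{j+1}-\hat\beta_j\|\le2t_j$ for $j<k$, so $\hat\jmath\ge k$. By the definition of $\hat\jmath$,
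\[
\|\hat\beta_{\rm ad}-\beta_0\|\le t_k+\sum_{k\le j<\hat\jmath}2t_j\le5t_k\le t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
Let $u_j:=2^j/n$. At bandwidth $h=u_j^{1/s}$, let $\hat d_j^2$ be the average of $\|D_h(\tilde\beta)\|^2$ over the second labeled part, and let $d_j^2$ be its conditional mean given $\tilde\beta$. Denote the selected index by $j^*$, so that $\hat h^s=u_{j^*}$. It exists because $\|D_h\|\lesssim1$.

\underline{$(i)$ coverage.}
Condition on $\tilde\beta$ and let $A\ge2$. Boundedness gives $\Var(\hat d_j^2)\lesssim d_j^2/n$. For any $j$ with $d_j^2>Anu_j^2$, Chebyshev's inequality yields
\[
\PP(\hat d_j^2\le nu_j^2)\le\PP(\hat d_j^2\le d_j^2/2)\lesssim\frac1{nd_j^2}\le\frac{4^{-j}}A.
\]
Summing over $j$, we have $d_{j^*}^2\le An\hat h^{2s}$ outside an event of probability $\lesssim1/A$. Let $T:=\|\hat\Psi_{\hat h,I}(\tilde\beta)-M(\tilde\beta)\|$. This score uses fresh data, so Lemma~\ref{lem:pop}$(a)$ gives
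\[
\E[T^2\mid\tilde\beta,\hat h]\lesssim\hat h^{2s}+d_{j^*}^2/n+1/N.
\]
By Markov's inequality,
\begin{equation}\label{eq:certificate}
\PP\{T>A(\hat h^s+N^{-1/2})\}\lesssim1/A.
\end{equation}
Choose $A$ so that this probability is at most $\alpha$, and set $L:=A/c_1$. Outside the event in \eqref{eq:certificate}, Lemma~\ref{lem:pop}$(b)$ gives $\|\tilde\beta-\beta_0\|\wedge1\le\|M(\tilde\beta)\|/c_1\le\hat r$. Hence $\beta_0\in\hat{\mathcal C}$.

\underline{$(ii)$ diameter.}
Splitting the samples changes $R$ by at most a constant factor. By Proposition~\ref{prop:adaptive}, $\|M(\tilde\beta)\|\lesssim\|\tilde\beta-\beta_0\|=O_p(R)$. In view of \eqref{eq:certificate}, it remains to prove $\hat h^s=O_p(R')$, where $R':=R+1/n$.

For a large fixed $A$, choose $j$ with $AR'\le u_j<2AR'$, and put $h:=u_j^{1/s}$. For large $n$ we have $u_j\le h\le1$. In the third regime of \eqref{eq:regimes}, $R_2\le n^{-s}$. Therefore either $R_1\le R'$, or else $\sigma<1$ and $R_2\le R'$. On the event $\|\tilde\beta-\beta_0\|\le u_j$, apply Lemma~\ref{lem:classes}$(c)$ with $r=u_j$. In the first case it gives $d_j^2/n\lesssim u_j/n+R_1^2\lesssim AR'^2$. In the second it gives $d_j^2/n\lesssim S_2(h)^2\le R'^2$, by \eqref{eq:balance}. Markov's inequality now yields
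\[
\PP(\hat h^s>u_j)\le\PP(\hat d_j^2>nu_j^2)\lesssim\PP(\|\tilde\beta-\beta_0\|>AR')+1/A.
\]
The right side is uniformly small for large $A$, which proves $(a)$.

\underline{$(iii)$ lower bound.}
We use the two-point argument for confidence sets; see \citet{Low97}. Suppose that two laws in $\cP^b$ have targets at distance $d$ and data distributions within $1/4$ in total variation. Under the first law, an honest set contains both targets with probability at least $1-2\alpha-1/4\ge1/4$, and its diameter is then at least $d$. The pairs in the proof of Proposition~\ref{prop:lower} give $d\gtrsim R$.

For $d\gtrsim1/n$, use the same design and let $\hat Y$ have density $f_0$. Under the first law $Y=\hat Y$, so this law lies in every $\cP_q(\sigma)$. Under the second, $Y=\hat Y+Z$, where $Z$ is an independent Bernoulli variable with mean $1/(4n)$. The data distributions are within $1/4$ in total variation. Under the second law, the distribution function of $Y$ at zero is $\tau-\{\tau-F_0(-1)\}/(4n)$. Its $\tau$-quantile therefore lies in $[c/n,1]$ for some $c>0$, and the density there is at least $c_0$. Both laws belong to $\cP^b$ if $C_*$ is large, and $(b)$ follows.
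\end{proof}

\section{Supporting Lemmas}

\begin{lemma}\label{lem:pop}
Suppose that Assumptions~\ref{as:density}--\ref{as:kernel} hold.

$(a)$ For all $h>0$ and $\delta\in\R^p$, $\sup_\beta\|M_h(\beta)-M(\beta)\|\lesssim h^s$ and
\[
\|M_h(\beta_0+\delta)-M_h(\beta_0)-H\delta\|\lesssim(h+\|\delta\|)^{s'}\|\delta\|.
\]

$(b)$ For all $\delta$, $\|M(\beta_0+\delta)\|\lesssim\|\delta\|$ and $\delta^\top M(\beta_0+\delta)\ge c_1\|\delta\|(\|\delta\|\wedge1)$, where $c_1>0$ is a constant.

$(c)$ Let $\Psi:\R^p\to\R^p$ be continuous and $t>0$. If $\|(\Psi-M)(\beta_0+\delta)\|<c_1(\|\delta\|\wedge1)$ whenever $\|\delta\|\ge t$, then $\Psi$ has a root, and every root is within distance $t$ of $\beta_0$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $\E[\cK_h(x-Y)\mid X]=\int K(v)F_{Y|X}(x-hv)\,dv$. Expand $F_{Y|X}$ to order $\ell$ at $x$. The terms of orders $1,\dots,\ell$ integrate to zero, and the remainder is at most $C_0|hv|^s$. This gives the first bound in $(a)$. The density is H\"older continuous with exponent $s'$ and constant $C_0$. Hence
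\[
\nabla M_h(\beta)=\E\Bigl[XX^\top\int K(v)f_{Y|X}(X^\top\beta-hv)\,dv\Bigr]
\]
satisfies $\|\nabla M_h(\beta_0+\delta)-H\|\lesssim(h+\|\delta\|)^{s'}$. Integrating gives the second bound.

The function $M$ is the gradient of the population objective, so $M(\beta_0)=0$. The matrix $\nabla M(\beta)=\E[f_{Y|X}(X^\top\beta)XX^\top]$ is bounded and positive semidefinite, and $\|\nabla M(\beta_0+\delta)-H\|\lesssim\|\delta\|^{s'}$. For a unit vector $v$, the map $r\mapsto v^\top M(\beta_0+rv)$ is therefore nondecreasing. It is at least $r/(2C_0)$ for $0\le r\le r_0$, where $r_0\in(0,1]$ is a constant. This proves $(b)$ with $c_1=r_0/(2C_0)$.

Under the condition in $(c)$, part $(b)$ gives $\delta^\top\Psi(\beta_0+\delta)>0$ for $\|\delta\|\ge t$, so there is no root in that region. If there were no root at all, the map $\delta\mapsto-t\Psi(\beta_0+\delta)/\|\Psi(\beta_0+\delta)\|$ would have a fixed point in the closed ball of radius $t$, by Brouwer's theorem. At that point $\|\delta\|=t$ and $\delta^\top\Psi(\beta_0+\delta)<0$, a contradiction.
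\end{proof}

\begin{lemma}\label{lem:max}
Let $\cG$ be a pointwise measurable class of functions from $\R^{p+2}$ to $\R^p$, with envelope $G$. Suppose that for each $g\in\cG$ there are at most five affine functions such that $g$ is a polynomial of degree at most two on each set where their signs are constant. Then $\langle\cG\rangle_n\lesssim(PG^2/n)^{1/2}$.
\end{lemma}

\begin{proof}
The subgraph of each coordinate of $wg$ is a fixed Boolean combination of a bounded number of sets defined by polynomial inequalities of degree at most three. Such polynomials form a finite-dimensional vector space. The subgraphs thus form a VC class whose index is bounded in terms of $p$ \citep[Lemmas~2.6.15, 2.6.17 and 2.6.18]{VW96}. By Theorems~2.6.7 and~2.14.1 of the same book, a pointwise measurable VC-subgraph class with envelope $F$ satisfies $\E\sup_f|(\PP_n-P)f|\le C(\E F^2/n)^{1/2}$, where $C$ depends only on the index. Apply this with $F=wG$, noting that $\E w^2\le2$. The second term of $\langle\cG\rangle_n$ is at most $(PG^2/n)^{1/2}$ by definition.
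\end{proof}

\begin{lemma}\label{lem:classes}
Suppose that Assumptions~\ref{as:density}--\ref{as:kernel} hold. Let $h>0$, and let $Z$ be $Y$ or $\hat Y$.

$(a)$ The class $\cG=\{\psi_h(\beta;Z,X):\beta\in\R^p\}$ satisfies $\langle\cG\rangle_n\lesssim n^{-1/2}$.

$(b)$ The class $\cG=\{[\psi_h(\beta_0+\delta;Z,X)-\psi_h(\beta_0;Z,X)]/\|\delta\|:\delta\ne0\}$ satisfies
\[
\langle\cG\rangle_n\lesssim\{(h+\kappa)/(nh^2)\}^{1/2}.
\]

$(c)$ Let $P\in\cP_q(\sigma)$, $r\in(0,\infty]$ and $\bar r:=r\wedge1$. The class $\cG=\{D_h(\beta_0+\delta):\|\delta\|\le r\}$ satisfies $\langle\cG\rangle_n\lesssim\{(\bar r+\bk)/n\}^{1/2}$. If $\sigma<1$, then also
\[
\langle\cG\rangle_n\lesssim S_2(h)(1+\bar r/h)^{1/2},\qquad\E\sup_{g\in\cG}\|(\PP_n-P)g\|\lesssim S_3(h)(1+\bar r/h).
\]
\end{lemma}

\begin{proof}
Let $\mathcal U_b$ be the distribution function of the uniform law on $[-b,b]$. Assumption~\ref{as:kernel}$(a)$ gives $\cK_h=\int\mathcal U_{ah}\,\nu(da)$. In each part, let $\cG_b$ be the class obtained by replacing $\cK_h$ with $\mathcal U_b$, and let $G_b$ be an envelope for it. These classes are continuous in their parameters and satisfy the condition of Lemma~\ref{lem:max}. By Minkowski's inequality,
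\begin{equation}\label{eq:mix}
\langle\cG\rangle_n\lesssim\int(PG_{ah}^2/n)^{1/2}\,|\nu|(da),\qquad\E\sup_{g\in\cG}\|(\PP_n-P)g\|\le2\int PG_{ah}\,|\nu|(da).
\end{equation}
Part $(a)$ follows with $G_b=\|X\|$. For the other parts we use
\begin{equation}\label{eq:kyfan}
\E[(1+\|X\|^4)\I(|\Delta|>\kappa)]\le\kappa,
\end{equation}
which follows from the definition of $\kappa$ by right-continuity.

\underline{Part $(b)$.}
For real $x$ and $z$,
\[
|\mathcal U_b(x-z)-\mathcal U_b(-z)|\le2|x|/\max(b,|z|).
\]
For $|z|<2b$ this follows from the Lipschitz constant $1/(2b)$. For $|z|\ge2b$ the left side is at most one, and it vanishes unless $|x|\ge|z|/2$. We may therefore take $G_b=2\|X\|^2/\max(b,|Z-X^\top\beta_0|)$. On the event $|\Delta|\le\kappa$ we have $|Z-X^\top\beta_0|\ge|e|-\kappa$. The density bound and \eqref{eq:kyfan} give
\[
PG_b^2\lesssim\int\frac{dx}{\max(b,|x|-\kappa)^2}+\frac\kappa{b^2}\lesssim\frac{b+\kappa}{b^2}.
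\]
Substitute $b=ah$ in \eqref{eq:mix}, and use $\int a^{-1}(1+a)^{1/2}\,|\nu|(da)<\infty$.

\underline{Part $(c)$.}
If $\sigma=0$, then $D_h=0$ almost surely, so assume $\sigma>0$. An envelope is
\[
G_b=\|X\|\,(1\wedge|\Delta|/b)\,\I(|e|\le r\|X\|+b+|\Delta|),
\]
where indicators involving $r=\infty$ are read as one. Let $j\in\{1,2\}$. The density and moment bounds imply, for every $x\ge0$,
\begin{equation}\label{eq:window}
\E[\|X\|^j\,\I(|e|\le r\|X\|+x)]\lesssim\bar r+x.
\end{equation}
For $\sigma<1$ we have $\kappa\le\bk$, by Markov's inequality if $q<\infty$ and directly if $q=\infty$. For $\sigma=1$ we have $\kappa\lesssim1=\bk$. Splitting according to whether $|\Delta|\le\kappa$, and using \eqref{eq:kyfan} and \eqref{eq:window}, gives
\begin{equation}\label{eq:env1}
PG_b^j\lesssim(1\wedge\kappa/b)(\bar r+b+\kappa)+\kappa\lesssim\bar r+\bk.
\end{equation}
With \eqref{eq:mix}, this proves the first bound.

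For $\sigma<1$, put $\theta_b:=\sigma b^{-1-1/q}=(\bk/b)^{1+1/q}$. We claim that
\begin{equation}\label{eq:env2}
PG_b^j\lesssim\theta_b^j(\bar r+b),\qquad j=1,2.
\end{equation}
If $b\le\bk$, this follows from \eqref{eq:env1}, because $\bar r+\bk\le(\bk/b)(\bar r+b)$ and $\bk/b\le\theta_b^j$. If $b>\bk$, split according to whether $|\Delta|\le b$. By H\"older's inequality for the measure $\|X\|^j\,dP$ and by \eqref{eq:window}, the event $|\Delta|\le b$ contributes at most
\[
b^{-j}\E[\|X\|^j|\Delta|^j\,\I(|e|\le r\|X\|+2b)]\lesssim(\sigma/b)^j(\bar r+b)^{1-j/q}\le\theta_b^j(\bar r+b).
\]
The event $|\Delta|>b$ is null if $q=\infty$. Otherwise it contributes at most $(\sigma/b)^q=b\theta_b^q\le b\theta_b^j$, since $\theta_b<1$ and $q\ge2$. This proves \eqref{eq:env2}.

Finally, substitute \eqref{eq:env2} in \eqref{eq:mix}, with $j=2$ in the first inequality and $j=1$ in the second. We have $\theta_{ah}=a^{-1-1/q}\theta_h$, $\bar r+ah\le(1+a)(\bar r+h)$, and $a^{-1-1/q}(1+a)\le2(1+a^{-3/2})$. The integrals are thus finite by Assumption~\ref{as:kernel}$(a)$, and the resulting bounds are
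\[
\theta_h\{(\bar r+h)/n\}^{1/2}=S_2(h)(1+\bar r/h)^{1/2},\qquad\theta_h(\bar r+h)=S_3(h)(1+\bar r/h).\qedhere
\]
\end{proof}

\end{document}
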